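# Sharp Finite-Sample Guarantees for Sampling-based Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case failure probability of $\epsilon$-RandUP, which estimates the reachable set of an $L$-Lipschitz map into $\mathbb R^n$ by the $\epsilon$-padded convex hull of sampled outputs. For an input boundary of dimension $d$, the guarantee of Lew, Janson, Bonalli and Pavone is a union bound over order $\epsilon^{-d}$ balls of radius $\epsilon/(2L)$. We show that, for regular sampling distributions, the correct radius is $\epsilon/L$ and the correct count is of order $\epsilon^{-\kappa}$, where $\kappa=\sum_{i=1}^{n-1}2^{-\lceil i/d\rceil}$. This exponent comes from a new sharp bound on the number of vertices needed to approximate the convex hull of a $d$-dimensional set. A matching lower bound holds for every estimator. We deduce the optimal sample size with its leading constant, which is $2^dd/\kappa$ times smaller than the one previously guaranteed. For smooth input sets and continuous distributions, we also remove the assumption that boundary outputs come from boundary inputs.

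**Keywords:** reachability analysis, random convex hulls, polytope approximation, sample complexity.

## 1 Introduction

Reachability analysis asks which outputs $\mathcal Y=f(\mathcal X)\subset\mathbb R^n$ a map $f$ can produce from a set of inputs $\mathcal X\subset\mathbb R^p$. The algorithm $\epsilon$-RandUP of Lew et al. (2022) evaluates $f$ at $M$ random inputs and returns the convex hull of the outputs, enlarged by $\epsilon$. Its analysis needs only Lipschitz continuity, so it covers nonsmooth systems such as those controlled by ReLU networks.

Let $f$ be $L$-Lipschitz and set $r=\epsilon/L$. Let $\Lambda(s)$ be the least sampling probability of a ball of radius $s$ centered on $\partial\mathcal X$. The main finite-sample result of Lew et al. (2022, Theorem 2) assumes $\partial\mathcal Y\subseteq f(\partial\mathcal X)$. It bounds the probability that the estimate misses part of $\mathcal Y$ by
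$$D(\partial\mathcal X,r/2)\,\big(1-\Lambda(r/2)\big)^M, \tag{1}$$
where $D$ is the covering number. If $\partial\mathcal X$ has dimension $d$, the first factor is of order $r^{-d}$.

In this work, we improve both factors in (1) and prove that the result is optimal. The central quantity is
$$\kappa=\kappa(d,n):=\sum_{i=1}^{n-1}2^{-\lceil i/d\rceil}, \tag{2}$$
which is less than $d$ and at most $(n-1)/2$. Our contributions are the following.

1. The convex hull of a $d$-dimensional subset of $\mathbb R^n$ is approximated within $\eta$ by the hull of $O(\eta^{-\kappa})$ of its points, and this exponent is sharp (Theorem 1).

2. For every sampling distribution, the exponent $d$ in (1) can be replaced by $\kappa$. For regular distributions, the failure probability is at most
$$C\,r^{-\kappa}\,\big(1-\Lambda(r)\big)^M, \tag{3}$$
with $C$ independent of $r$ and $M$ (Theorem 2 and Proposition 1). For smooth input sets and continuous distributions, a bound of this form holds without assuming $\partial\mathcal Y\subseteq f(\partial\mathcal X)$ (Corollary 1).

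3. A lower bound of the same form holds for every estimator (Theorem 3). With uniform samples on a smooth boundary, the optimal sample size for confidence $1-\delta$ is
$$\frac{\kappa\log(1/r)+\log(1/\delta)+O(1)}{\Lambda(r)},$$
and $\epsilon$-RandUP attains it. If $\mathcal X$ is a ball, no other sampling distribution improves this formula (Corollary 2).

## 2 Related work

Lew and Pavone (2020) proposed convex hulls of samples for reachability analysis, and Lew et al. (2022) added the padding step and proved (1). Lew et al. (2023) obtained an error that is quadratic in the covering radius when $f$ is a submersion with Lipschitz differential and $\partial\mathcal X$ is smooth. For maps that are only Lipschitz, their bound is still a covering bound. Liu et al. (2026a,b) study a different problem, the recovery of the possibly non-convex reachable set of a flow from endpoints alone. Their latest upper and lower bounds differ by a factor $2\cdot4^n$ and by logarithms. For convex hulls and Lipschitz maps, our bounds leave neither kind of gap.

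Random coverings have sharp thresholds (Janson, 1986): covering a smooth $d$-dimensional boundary at radius $r$ takes about $d\log(1/r)/\Lambda(r)$ uniform samples. An argument that first covers the inputs therefore cannot reach the constant $\kappa$. The Hausdorff error of random polytopes is studied by Dümbgen and Walther (1996), by Brunel (2019), who uses nets of directions, and by Sonnleitner (2025), who proves a limit law for smooth bodies. These works place their assumptions on the output set and its distribution.

Every bounded convex set in $\mathbb R^n$ is within $\eta$ of a polytope with $O(\eta^{-(n-1)/2})$ facets (Dudley, 1974) or vertices (Bronshtein and Ivanov, 1975). This gives Theorem 1 when $n\le d+1$. To our knowledge, the case $n>d+1$ is new.

Our proofs borrow several ideas. Adding a multiple of the normal to a boundary point goes back to the two papers just cited and to Minty (1962). Pairing local regions with their polars is used by Arya et al. (2012). Deleting many vertices at once follows Dobkin and Kirkpatrick (1985); see also Reisner et al. (2001). Replacing all caps by a few fixed subsets is the principle behind economic cap coverings (Bárány and Larman, 1988) and Mnets (Mustafa and Ray, 2017). Those constructions lose a constant fraction of the mass, which we must avoid. Our lower bound uses the standard device of hiding independent bumps.

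## 3 Problem definition

We write $\mathrm H(A)$ for the convex hull, $\oplus$ for the Minkowski sum, $d_H$ for the Hausdorff distance, $\lambda$ for Lebesgue measure, and $B(x,s)$ and $\mathring B(x,s)$ for closed and open Euclidean balls. The covering number $D(A,s)$ is the least number of closed balls of radius $s$, centered in $A$, that cover $A$. Throughout, $n\ge2$ and $d\ge1$ are integers, and $C_n$ denotes constants that depend only on $n$.

Let $\mathcal X\subset\mathbb R^p$ be nonempty and compact, let $f:\mathbb R^p\to\mathbb R^n$, and let $\mathcal Y=f(\mathcal X)$. The inputs $x_1,\dots,x_M$ are independent with law $\mathbb P_{\mathcal X}$, where $\mathbb P_{\mathcal X}(\mathcal X)=1$. Given $\epsilon>0$, define
$$\hat{\mathcal Y}^M=\mathrm H(\{f(x_i)\}_{i=1}^M),\qquad \hat{\mathcal Y}^M_\epsilon=\hat{\mathcal Y}^M\oplus B(0,\epsilon).$$

An *estimator* is any measurable, possibly randomized, rule that maps the pairs $(x_i,f(x_i))_{i=1}^M$ to a compact set $\hat S$. We call its output *$\epsilon$-valid* if
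$$\mathcal Y\subseteq\hat S\subseteq\mathrm H(\mathcal Y)\oplus B(0,\epsilon).$$
The set $\hat{\mathcal Y}^M_\epsilon$ is $\epsilon$-valid exactly when $d_H(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y))\le\epsilon$. This is the event considered by Lew et al. (2022).

## 4 Geometric analysis

We first count the outputs that matter for the convex hull. Adapting a term of Agarwal et al. (2004), we call a finite set $V\subseteq A$ an *$\eta$-kernel* of $A$ if $A\subseteq\mathrm H(V)\oplus B(0,\eta)$.

**Theorem 1 (Convex Hulls of Low-Dimensional Sets).** *Let $0<\eta\le R$. Suppose that, for each $s\in[\eta/4,R]$, the nonempty set $A\subset\mathbb R^n$ is covered by at most $(R/s)^d$ balls of radius $s$. Then $A$ has an $\eta$-kernel with at most $C_n(R/\eta)^{\kappa(d,n)}$ points. The exponent cannot be lowered, even for $1$-Lipschitz images of the unit ball of $\mathbb R^d$.*

**Proof.** See Appendix A.1. We derive a volume inequality at each of the scales $1,\eta^{1/2},\eta^{3/4},\dots$ (for $R=1$) and combine them by Hölder's inequality. ∎

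For example, the convex hull of a curve of unit length in $\mathbb R^3$ needs order $\eta^{-3/4}$ vertices in the worst case. Both the covering bound and the Bronshtein–Ivanov bound give $\eta^{-1}$.

## 5 Finite-sample analysis

Section 5.1 treats arbitrary sampling distributions, and Section 5.2 derives (3) for regular ones. Section 5.3 gives lower bounds, and Section 5.4 discusses the consequences.

### 5.1 Guarantees for general sampling distributions

**Assumption 1.** The map $f$ is $L$-Lipschitz on $\mathcal X$, with $L>0$. We set $r=\epsilon/L$.

Next, we fix a nonempty compact set $E\subseteq\mathcal X$ of inputs whose images must be enclosed.

**Assumption 2.** For some $R>0$, we have $D(E,s)\le(R/s)^d$ for all $s\in(0,R]$.

The set $E=\mathcal X$ always satisfies this with $d=p$. A Lipschitz boundary $E=\partial\mathcal X$ satisfies it with $d=p-1$.

For $\theta\in(0,1)$ and $x,x'\in E$, let $\Delta=\min(\|x-x'\|,r)$ and define
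$$W(x,x')=B(x,r-\theta\Delta)\cup B(x',r-\theta\Delta).$$
The two balls shrink only as their centers separate. Set
$$\Lambda(s)=\inf_{x\in E}\mathbb P_{\mathcal X}(B(x,s)),\qquad \Lambda_\theta(r)=\inf_{x,x'\in E}\mathbb P_{\mathcal X}(W(x,x')).$$
We always have $\Lambda((1-\theta)r)\le\Lambda_\theta(r)\le\Lambda(r)$.

**Theorem 2 (Finite-Sample Bound).** *Let Assumptions 1 and 2 hold, let $r\le R$ and $\theta\in(0,1)$, and set $N=C_n(R/(\theta r))^{\kappa(d,n)}$. Let $\delta_M$ be the smaller of*
$$\min\{D(E,\theta r),N\}\,\big(1-\Lambda((1-\theta)r)\big)^M \tag{4}$$
*and*
$$\theta^{1-n}N\,\big(1-\Lambda_\theta(r)\big)^M. \tag{5}$$
*Then $f(E)\subseteq\hat{\mathcal Y}^M_\epsilon$ with probability at least $1-\delta_M$. If $\mathrm H(f(E))=\mathrm H(\mathcal Y)$, then on this event*
$$d_H(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y))\le\epsilon\quad\text{and}\quad\mathcal Y\subseteq\hat{\mathcal Y}^M_\epsilon.$$
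*Assumption 2 is needed only for $s\ge\theta r/16$.*

**Proof.** See Appendix A.2. ∎

The condition $\mathrm H(f(E))=\mathrm H(\mathcal Y)$ holds for $E=\mathcal X$. It also holds for $E=\partial\mathcal X$ when $\partial\mathcal Y\subseteq f(\partial\mathcal X)$. In that case, (4) with $\theta=1/2$ is never larger than (1).

### 5.2 Analysis of particular settings: regular input sets and densities

For regular distributions, the mass gained by separating two balls pays for the mass lost by shrinking them.

**Assumption 3.** We have $p\ge2$ and $\mathbb P_{\mathcal X}\ge p_0\nu$ for some $p_0>0$, and one of the following holds.

- **(a)** The measure $\nu$ is Lebesgue measure on $\mathcal X$. For some $\alpha,h>0$, each $x\in E$ is the apex of a cone $\{x+tw:w\in\Omega_x,\ 0\le t\le h\}\subseteq\mathcal X$, where $\Omega_x$ is a Borel subset of the unit sphere with normalized measure at least $\alpha$.
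- **(b)** The set $E=\partial\mathcal X$ is a $C^1$ hypersurface, and $\nu$ is its surface measure.

Case (a) includes boxes and all convex bodies.

**Proposition 1.** *Under Assumption 3, there are $\theta\in(0,1/2]$ and $r_0>0$ such that*
$$\Lambda_\theta(r)\ge p_0\inf_{x\in E}\nu(B(x,r))\qquad\text{for all }r\le r_0.$$
*In case (a), $r_0=h/2$ and $\theta$ depends only on $p$ and $\alpha$. In case (b), $\theta$ depends only on $p$.*

**Proof.** See Appendix A.3. ∎

For uniform distributions, this gives $\Lambda_\theta(r)=\Lambda(r)$, so (5) becomes (3). We now revisit the setting of Lew et al. (2022, Corollary 1).

**Corollary 1.** *Let $p\ge2$, let $\mathcal X$ be a union of closed balls of radius $\rho$, and let $\mathbb P_{\mathcal X}\ge p_0\lambda$ on $\mathcal X$. Let Assumption 1 hold with $r\le\rho/4$. Set $\vec\rho=(\rho,0,\dots,0)$ and $\Lambda_0=p_0\lambda(B(0,r)\cap B(\vec\rho,\rho))$. Then*
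$$\mathbb P\big(d_H(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y))>\epsilon\big)\le C\,(\rho/r)^{\kappa(p-1,n)}(1-\Lambda_0)^M,$$
*where $C$ depends only on $\mathcal X$, $\rho$ and $n$.*

*If only the points of $\partial\mathcal X$ are known to lie in balls of radius $\rho$ contained in $\mathcal X$, the same bound holds provided that $\partial\mathcal Y\subseteq f(\partial\mathcal X)$.*

**Proof.** See Appendix A.4. We apply Theorem 2 separately to a boundary layer and to the interior. ∎

The first statement applies to every Lipschitz map, yet its exponent is that of the boundary.

### 5.3 Lower bounds for all estimators

Let $\mathcal F_L$ be the class of $L$-Lipschitz maps $f:\mathbb R^p\to\mathbb R^n$ with $\partial\mathcal Y\subseteq f(\partial\mathcal X)$. In this section, $p\ge2$, $d=p-1$ and $\kappa=\kappa(d,n)$.

**Theorem 3 (Minimax Lower Bound).** *Let $\mathcal X$ have nonempty interior and connected boundary. There are $c,r_0>0$, depending only on $\mathcal X$ and $n$, such that for every $r=\epsilon/L\le r_0$, every $\mathbb P_{\mathcal X}$, every $M$ and every estimator,*
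$$\sup_{f\in\mathcal F_L}\mathbb P(\hat S\text{ is not $\epsilon$-valid})\ge1-\exp\big(-c\,r^{-\kappa}(1-\bar\Lambda)^M\big),$$
*where $\bar\Lambda=\sup_{x\in\partial\mathcal X}\mathbb P_{\mathcal X}(B(x,r))$. If $\mathcal X$ is a ball, this supremum may be replaced by the average over $x\in\partial\mathcal X$.*

**Proof.** See Appendix A.5. ∎

For the uniform distribution on a ball or on its boundary, $\bar\Lambda=\Lambda(r)$. The minimax failure probability is then within constant factors of
$$\min\{1,\ r^{-\kappa}(1-\Lambda(r))^M\}$$
for all small $r$ and all $M$.

**Corollary 2 (Optimal Sample Size).** *Let $\mathcal X$ have nonempty interior, let $\partial\mathcal X$ be a connected $C^2$ hypersurface of area $|\partial\mathcal X|$, and let $\mathbb P_{\mathcal X}$ be uniform on $\partial\mathcal X$. Let $M^\star$ be the least $M$ for which some estimator is $\epsilon$-valid with probability at least $1-\delta$ for all $f\in\mathcal F_L$. For small $r$ and $e^{-1/r}\le\delta\le1/2$,*
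$$M^\star=\frac{|\partial\mathcal X|}{\omega_dr^d}\Big(\kappa\log\frac1r+\log\frac1\delta+O(1)\Big). \tag{6}$$
*Here $\omega_d$ is the volume of the unit ball of $\mathbb R^d$, and the $O(1)$ term is bounded in terms of $\mathcal X$ and $n$. The algorithm $\epsilon$-RandUP attains (6). If $\mathcal X$ is a ball, (6) remains true when $M^\star$ is also minimized over $\mathbb P_{\mathcal X}$.*

**Proof.** See Appendix A.6. ∎

### 5.4 Insights: what determines the number of samples

- **The two dimensions play different roles.** The input dimension sets the cost $r^{-d}$ of finding one extreme output. The number of extreme outputs to be found is of order $r^{-\kappa}$. For planar outputs, $\kappa=1/2$ in every input dimension.

- **The saving grows exponentially with the dimension.** For fixed $\delta$ and $r\to0$, the sample size certified by (1) exceeds (6) by the factor $2^dd/\kappa$. This factor is $4$ for $p=n=2$, $64$ for $p=n=6$, and $320$ for $p=6$, $n=2$.

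- **The padded hull is already optimal in the worst case.** The lower bound allows estimators that know $\mathcal X$ and $L$ and see the inputs, such as those that first interpolate $f$. They can improve only the $O(1)$ term in (6).

## 6 Conclusion

We identified the worst-case failure probability of $\epsilon$-RandUP for Lipschitz maps up to constant factors, and its sample size up to the bounded term in (6). We did not optimize $C_n$ or $\theta$, so (4) may be more useful than (5) at moderate accuracy. Our lower bounds concern independent inputs; a deterministic cover avoids the logarithms. The maps in those bounds satisfy $\partial\mathcal Y\subseteq f(\partial\mathcal X)$ but are not open, and we do not address the sharp constant for narrower classes such as flows.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Set $m=n-1$ and $q=\lfloor m/d\rfloor$. Summing (2) gives
$$\kappa=d+2^{-q-1}\big(m-(q+2)d\big). \tag{7}$$
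For $0<\eta<1$, we use the scales $s_j=\eta^{1-2^{-j}}$. They satisfy $s_0=1$, $s_j\ge\eta$ and $s_{j+1}^2=\eta s_j$.

We call a finite set $V$ *$\eta$-exposed* if each $v\in V$ has a unit vector $w_v$ with $w_v\cdot(v-v')\ge\eta$ for all $v'\in V\setminus\{v\}$. We need two lemmas.

**Lemma 1.** *Let $0<\eta<1$ and let $V\subset\mathbb R^n$ be $\eta$-exposed. Suppose that, for each $s\in(0,1]$, at most $s^{-d}$ balls of radius $s$ cover $V$. Then $|V|\le C_n\eta^{-\kappa}$.*

**Lemma 2.** *There are $c,r_0>0$, depending only on $d$ and $n$, with the following property. For each $r\le r_0$, there are an integer $N\ge cr^{-\kappa}$, points $\xi_1,\dots,\xi_N\in B(0,1/4)\subset\mathbb R^d$, points $v_i\in\mathbb R^n$, unit vectors $u_i\in\mathbb R^n$, and a $1$-Lipschitz map $G:\mathbb R^d\to\mathrm H(\{v_i\}_{i=1}^N)$ such that, for all $i\ne j$,*
$$\|\xi_i-\xi_j\|\ge8r,\qquad u_i\cdot(v_i-v_j)\ge2r,\qquad G=v_i\ \text{ on }B(\xi_i,2r).$$

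**Proof of Lemma 1.** *Step 1: cells.* Split $V$ into $2n$ classes according to the index and sign of a coordinate of $w_v$ of largest absolute value. It suffices to bound one class, which we still call $V$. We may assume that this coordinate is the last one and is positive. Dividing $w_v$ by it gives a vector $(u_v,1)$ with $u_v\in[-1,1]^m$.

Write $v=(z_v,c_v)\in\mathbb R^m\times\mathbb R$ and $\ell_v(u)=u\cdot z_v+c_v$. Then $\ell_v(u_v)-\ell_{v'}(u_v)\ge\eta$ for $v'\ne v$. Define
$$Q_v=\{u\in[-2,2]^m:\ \ell_v(u)-\ell_{v'}(u)\ge\eta/2\ \text{ for all }v'\ne v\}.$$
This set is compact and convex. It contains $B(u_v,\eta/4)$ because $V$ has diameter at most $2$. Set
$$S_v=Q_v-Q_v,\qquad P_v=\tfrac{\eta}{9}S_v^\circ,$$
where $\circ$ denotes the polar body.

*Step 2: monotonicity.* Let $v\ne v'$, $u\in Q_v$, $u'\in Q_{v'}$, $z\in z_v+P_v$ and $z'\in z_{v'}+P_{v'}$. We claim that
$$(z-z')\cdot(u-u')>0. \tag{8}$$
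Put $g=\ell_v(u)-\ell_{v'}(u)$ and $g'=\ell_{v'}(u')-\ell_v(u')$. Both are at least $\eta/2$, and $(z_v-z_{v'})\cdot(u-u')=g+g'$.

At $u'$, the function $\ell_{v'}$ is the largest of the affine functions. Hence $\ell_v(u')-\ell_{v''}(u')\ge-g'$ for every $v''$. Let $t=\eta/(2(\eta+g'))$. Since $(1-t)\eta-tg'=\eta/2$, the point $(1-t)u_v+tu'$ lies in $Q_v$. Thus $u'-u_v\in t^{-1}S_v$, and so $u'-u\in(1+t^{-1})S_v$.

As $1+t^{-1}=3+2g'/\eta\le8g'/\eta$, we obtain $|(z-z_v)\cdot(u-u')|\le8g'/9$. By symmetry, $|(z'-z_{v'})\cdot(u-u')|\le8g/9$. The left side of (8) is therefore at least $(g+g')/9>0$.

*Step 3: a volume inequality at each scale.* For $s\in(0,1]$, the sets
$$T_v=z_v+\big((P_v\cap B(0,s))\oplus sQ_v\big)$$
are pairwise disjoint. Indeed, $z+su=z'+su'$ would give $(z-z')\cdot(u-u')\le0$, contradicting (8). Also $T_v\subseteq B(z_v,(1+2\sqrt m)s)$, so the covering hypothesis bounds their total volume by $C_ns^{m-d}$.

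By John's theorem, there is a centered ellipsoid $\mathcal E_v$ such that $Q_v$ contains a translate of $\mathcal E_v$ and is contained in a translate of $m\mathcal E_v$. Then $P_v\supseteq\frac{\eta}{18m}\mathcal E_v^\circ$. Let $b_{v,1},\dots,b_{v,m}$ be the semi-axes of $\mathcal E_v$.

In the principal axes of $\mathcal E_v$, the set $P_v\cap B(0,s)$ contains a box with half-sides $\min(s,\eta/b_{v,i})/(18m^{3/2})$. In the same axes, $sQ_v$ contains a box with half-sides $sb_{v,i}/\sqrt m$. Adding these boxes and comparing volumes gives
$$\sum_{v\in V}F_v(s)\le C_ns^{-d},\qquad F_v(s):=\prod_{i=1}^m\max\Big\{b_{v,i},\ \min\Big(1,\frac{\eta}{sb_{v,i}}\Big)\Big\}. \tag{9}$$

*Step 4: combining the scales.* Write $b_{v,i}=\eta^a$ with $a\in\mathbb R$. The corresponding factor of $F_v(s_j)$ is $\eta^{\tau_j(a)}$, where
$$\tau_j(a)=\min\{a,(2^{-j}-a)_+\}.$$
Let $\mu_0=2^{-q}$ and $\mu_j=2^{j-1-q}$ for $1\le j\le q$. Then
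$$\sum_{j=0}^q\mu_j=1,\qquad\sum_{j<k}\mu_j=\mu_k\ \ (1\le k\le q),\qquad\sum_{j=0}^q\mu_j2^{-j}=(q+2)2^{-q-1}.$$
We claim that $\sum_j\mu_j\tau_j(a)\le2^{-q-1}$ for all $a$. There are three cases.

- If $a\le2^{-q-1}$, use $\tau_j(a)\le a$.
- If $a\ge1/2$, only $\tau_0(a)$ can be nonzero, and it is at most $1/2$.
- If $2^{-k-1}\le a\le2^{-k}$ with $1\le k\le q$, the terms with $j>k$ vanish. The others sum to at most $\mu_ka+\mu_k(2^{-k}-a)=2^{-q-1}$.

Consequently $\prod_jF_v(s_j)^{\mu_j}\ge\eta^{m2^{-q-1}}$ for every $v$. Hölder's inequality and (9) give
$$|V|\,\eta^{m2^{-q-1}}\le\prod_{j=0}^q\Big(\sum_vF_v(s_j)\Big)^{\mu_j}\le C_n\,\eta^{-d(1-(q+2)2^{-q-1})}.$$
By (7), this is the stated bound. ∎

**Proof of Lemma 2.** We expand a point of $\mathbb R^d$ into digits at the scales $s_j$ and give each digit its own output coordinates.

Let $\Gamma=\sqrt{1+(q+1)/16}$ and $\eta=16\Gamma^2r$. Take $r_0$ so small that $s_{j+1}\le s_j/2$ for $0\le j\le q$. Set $d_j=d$ for $j<q$ and $d_q=m-qd$, and regard $\mathbb R^{d_j}$ as a coordinate subspace of $\mathbb R^d$. Define
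$$Z=\prod_{j=0}^q\big(s_{j+1}\mathbb Z^{d_j}\cap B(0,s_j/8)\big)\subset\mathbb R^m.$$
Then $|Z|\ge c\prod_j(s_j/s_{j+1})^{d_j}=c\,\eta^{-\kappa}$. For $z=(z_0,\dots,z_q)$, set
$$\xi(z)=\sum_jz_j,\qquad\phi(z)=\sum_j\frac{\|z_j\|^2}{s_j},\qquad v(z)=\frac{(z,-\phi(z))}{6\Gamma}.$$
Let $u(z)$ be the unit vector along $(\nabla\phi(z),1)$.

On the product of the balls $B(0,s_j/8)$, we have $\|\xi(z)\|\le1/4$ and $\|(\nabla\phi(z),1)\|\le\Gamma$. For distinct $z,z'\in Z$, the identity $s_{j+1}^2=\eta s_j$ gives
$$u(z)\cdot(v(z)-v(z'))\ge\frac1{6\Gamma^2}\sum_j\frac{\|z_j-z_j'\|^2}{s_j}\ge\frac{\eta}{6\Gamma^2}\ge2r.$$

Let $j$ be the first index with $z_j\ne z'_j$, and put $b=\|z_j-z'_j\|\ge s_{j+1}$. The later blocks satisfy $\sum_{i>j}\|z_i-z_i'\|\le\sum_{i>j}s_i/4\le b/2$. Hence $\|\xi(z)-\xi(z')\|\ge b/2\ge\eta/2\ge8r$ and $\|z-z'\|\le3b/2$. It follows that
$$\|v(z)-v(z')\|\le\tfrac16\|z-z'\|\le\tfrac12\|\xi(z)-\xi(z')\|\le\|\xi(z)-\xi(z')\|-4r.$$

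The map equal to $v(z)$ on $B(\xi(z),2r)$ is thus $1$-Lipschitz on the union of these balls. By Kirszbraun's theorem, it has a $1$-Lipschitz extension to $\mathbb R^d$. Composing this extension with the nearest-point projection onto $\mathrm H(v(Z))$ gives $G$. ∎

**Proof of Theorem 1.** Rescale so that $R=1$. Take a cover of $A$ by at most $(4/\eta)^d$ balls of radius $\eta/4$, and choose one point of $A$ in each ball that meets $A$. The resulting set $V_0$ is an $(\eta/2)$-kernel. Since $|V_0|\le(4/\eta)^d$, it satisfies the covering hypothesis of Lemma 1 at every scale, as do its subsets.

Let $C\ge1$ be the constant of Lemma 1, and set
$$\zeta=1-\frac1{4n+6},\qquad T=2C\Big(\frac{2}{(1-\zeta^{1/\kappa})\eta}\Big)^\kappa.$$
Since $\kappa\le m/2$, we have $T\le C_n\eta^{-\kappa}$.

Suppose that $V\subseteq V_0$ has more than $T$ points, and let $\gamma=(2C/|V|)^{1/\kappa}<1$. The points $v$ at distance at least $\gamma$ from $\mathrm H(V\setminus\{v\})$ form a $\gamma$-exposed set. By Lemma 1, there are at most $|V|/2$ of them. Let $U$ be the set of remaining points.

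By Carathéodory's theorem, each $v\in U$ is within $\gamma$ of the hull of at most $n+1$ other points of $V$, which we call its parents. Join each point of $U$ to its parents in $U$. This graph has average degree at most $2n+2$. By Turán's theorem, it has an independent set $I$ with $|I|\ge|U|/(2n+3)$. No parent of a point of $I$ lies in $I$. Therefore $V\setminus I$ is a $\gamma$-kernel of $V$, and it has at most $\zeta|V|$ points.

Starting from $V_0$, repeat this step until at most $T$ points remain. Summing backwards from the last step, the added errors total at most
$$(2C/T)^{1/\kappa}\sum_{k\ge0}\zeta^{k/\kappa}=\eta/2.$$
The final set is an $\eta$-kernel of $A$.

For sharpness, take $A=G(B(0,1))$ from Lemma 2 and any $(r/2)$-kernel of $A$. Write each of its points as a convex combination $y=\sum_j\alpha_jv_j$. For each $i$, one of these points satisfies $2r(1-\alpha_i)\le u_i\cdot(v_i-y)\le r/2$, so that $\alpha_i\ge3/4$. Different indices need different points, so the kernel has at least $cr^{-\kappa}$ points. ∎

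### A.2 Proof of Theorem 2

Every subset of $f(E)$ is covered by at most $(LR/s)^d$ balls of radius $s$ when $\theta\epsilon/16\le s\le LR$. Theorem 1 thus applies to these subsets for $\theta\epsilon/4\le\eta\le LR$.

*Bound (4).* Using either Theorem 1 or a $\theta r$-cover of $E$, choose $V\subseteq E$ such that $f(V)$ is a $\theta\epsilon$-kernel of $f(E)$ and $|V|\le\min\{D(E,\theta r),N\}$. If each ball $B(v,(1-\theta)r)$ with $v\in V$ contains a sample, then $f(E)\subseteq\hat{\mathcal Y}^M_\epsilon$. A union bound gives (4).

*Bound (5).* For each unit vector $u$, fix a maximizer $x_u$ of $u\cdot f$ over $E$. Define
$$g_u(x)=u\cdot(f(x_u)-f(x)),\qquad\mathcal C_u=\{x\in\mathcal X:g_u(x)\le\epsilon\}.$$
By comparing support functions, $f(E)\subseteq\hat{\mathcal Y}^M_\epsilon$ holds if every cap $\mathcal C_u$ contains a sample. The function $g_u$ is $L$-Lipschitz on $\mathcal X$ and nonnegative on $E$. Hence, for $x,x'\in E$,
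$$\max\{g_u(x),g_u(x')\}\le L\theta\min(\|x-x'\|,r)\quad\Longrightarrow\quad W(x,x')\cap\mathcal X\subseteq\mathcal C_u. \tag{10}$$
We construct a short list of pairs such that every $u$ satisfies the premise of (10) for one of them.

Let $\eta=\theta\epsilon/4$, and choose $V\subseteq E$ such that $f(V)$ is an $\eta$-kernel of $f(E)$. Let $E'=\{x\in E:\operatorname{dist}(x,V)>r/2\}$. Choose $V'\subseteq E'$ such that $f(V')$ is an $\eta$-kernel of $f(E')$, with $V'=\emptyset$ if $E'=\emptyset$. By Theorem 1, we can take both $|V|$ and $|V'|$ at most $C_n(R/(\theta r))^\kappa$.

*Directions with $x_u\in E'$.* For each $v'\in V'$, choose at most $n+1$ points of $V$ such that $f(v')$ is within $\eta$ of the hull of their images. List the pairs $(v,v')$, where $v$ is one of these points.

If $x_u\in E'$, some $v'\in V'$ has $g_u(v')\le\eta$. One of its listed partners $v$ then has $g_u(v)\le2\eta=L\theta r/2$. Since $\|v-v'\|>r/2$, the premise of (10) holds.

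*Directions with $x_u\notin E'$.* Assign to each such $u$ a point $v\in V$ with $\|x_u-v\|\le r/2$. Partition the unit sphere into at most $C_n\theta^{1-n}$ cells of diameter at most $\theta$. Group the directions by their cell and their assigned point.

For a nonempty group $U$, let $Z\subseteq E$ be the closure of $\{x_u:u\in U\}$. Its diameter $\Delta$ is at most $r$. List one pair $x,x'\in Z$ with $\|x-x'\|=\Delta$, allowing $x=x'$. For all $u,u'\in U$,
$$g_u(x_{u'})\le g_u(x_{u'})+g_{u'}(x_u)=(u-u')\cdot(f(x_u)-f(x_{u'}))\le\theta L\Delta.$$
By continuity, $g_u\le\theta L\Delta$ on $Z$. The listed pair therefore satisfies the premise of (10) for every $u\in U$.

The list has at most $(n+1)|V'|+C_n\theta^{1-n}|V|$ pairs. For each pair, the probability that $W(x,x')$ contains no sample is at most $(1-\Lambda_\theta(r))^M$. A union bound gives (5). ∎

### A.3 Proof of Proposition 1

Let $k=p$ in case (a) and $k=p-1$ in case (b). We show that there is $K\ge1$ such that, for $r\le r_0$, $x,x'\in E$ and $s\in[r/2,r]$,
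$$\nu(B(x,r)\setminus B(x,s))\le Kr^{k-1}(r-s), \tag{11}$$
$$\nu(B(x,s)\,\triangle\,B(x',s))\ge K^{-1}r^{k-1}\min(\|x-x'\|,r). \tag{12}$$
These inequalities suffice. Take $\theta=1/(2K^2)$ and $s=r-\theta\Delta$. The identity $2\nu(A\cup A')=\nu(A)+\nu(A')+\nu(A\triangle A')$ gives
$$\nu(W(x,x'))\ge\inf_{y\in E}\nu(B(y,r))-Kr^{k-1}\theta\Delta+\frac{r^{k-1}\Delta}{2K},$$
and the last two terms cancel.

Put $b=\|x-x'\|$. If $b>2s$, the two balls in (12) are disjoint. Each has measure at least a constant times $r^k$, by the cone in case (a) or the graph representation below in case (b). It thus remains to prove (11), and to prove (12) for $0<b\le2s$.

*Case (a).* Inequality (11) follows from the volume of an annulus. Let $e=(x'-x)/b$, and let $z=x+sw$ for a unit vector $w$. Since $\|z-x'\|+s\le4s$,
$$\big|\|z-x'\|-s\big|=\frac{b\,|b-2s\,w\cdot e|}{\|z-x'\|+s}\ge\frac b2\Big|w\cdot e-\frac b{2s}\Big|.$$
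As $p\ge2$, there is $\gamma=\gamma(p,\alpha)\in(0,1/2]$ such that every slab $\{w:|w\cdot e-t|\le\gamma\}$ has normalized spherical measure at most $\alpha/2$. Hence $|\|z-x'\|-s|>b\gamma/2$ for a subset of $\Omega_x$ of measure at least $\alpha/2$.

Fix $w$ in this subset. If $\|z-x'\|>s$, the points $x+tw$ with $s-b\gamma/2\le t\le s$ lie in the symmetric difference. Otherwise, the points with $s<t\le s+b\gamma/2$ do. In both cases $t\in[r/4,2r]$, so these points lie in $\mathcal X$. Integration in polar coordinates gives (12).

*Case (b).* By compactness, we can choose $r_0$ so that the following holds for each $x\in\partial\mathcal X$. The set $\partial\mathcal X\cap B(x,3r_0)$ lies in a graph
$$\Phi(\xi)=x+\xi+\varphi(\xi)e_x\in\partial\mathcal X,$$
where $\xi$ ranges over tangent vectors of norm at most $3r_0$, $e_x$ is a unit normal, $\varphi(0)=0$ and $\|\nabla\varphi\|\le1/10$. The area element of this graph lies in $[1,2]$.

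For a unit tangent vector $w$, let $\psi_w(t)=\|\Phi(tw)-x\|$. Then $t\le\psi_w(t)\le1.01t$ and $1/2\le\psi_w'(t)\le2$. Polar coordinates in the tangent space give (11).

For (12), write $x'=\Phi(\xi')$. A fixed positive fraction of the unit tangent vectors satisfy $w\cdot\xi'\le-\|\xi'\|/2$. For such $w$ and $z=\Phi(tw)$,
$$(z-x)\cdot(x'-x)\le-0.49\,t\|\xi'\|\le-\psi_w(t)\,b/3,$$
so $\|z-x'\|\ge\psi_w(t)+b/3$. Thus $z\in B(x,s)\setminus B(x',s)$ whenever $s-b/3<\psi_w(t)\le s$. This condition defines an interval of length at least $b/6$ on which $t\ge s/6$. Polar coordinates give (12). ∎

### A.4 Proof of Corollary 1

We first check Assumption 2 for $\partial\mathcal X$. Each $x\in\partial\mathcal X$ has a unit vector $e_x$ with $B(x+\rho e_x,\rho)\subseteq\mathcal X$. No boundary point lies in the interior of this ball, so
$$e_x\cdot(x'-x)\le\|x'-x\|^2/(2\rho)\qquad\text{for all }x'\in\partial\mathcal X.$$
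Split $\partial\mathcal X$ into finitely many pieces of diameter at most $\rho/2$, on each of which $e_x$ stays within $1/4$ of a fixed unit vector $e$. On such a piece, $|e\cdot(x'-x)|\le\|x'-x\|/2$, so the projection along $e$ is bi-Lipschitz. Hence Assumption 2 holds for $\partial\mathcal X$ with $d=p-1$.

Next, suppose that $x\in B(c,\rho)\subseteq\mathcal X$. Let $e$ be a unit vector pointing from $x$ to $c$, arbitrary if $x=c$. Then $B(x+\rho e/2,\rho/2)\subseteq\mathcal X$. This ball contains the cone with apex $x$, height $\rho/2$ and directions $\{w:w\cdot e\ge1/2\}$. Also $p_0\lambda(B(x,r)\cap\mathcal X)\ge\Lambda_0$, because the volume of the intersection of two balls is nonincreasing in the distance between their centers.

Proposition 1 therefore applies to any compact set of such points, with $\theta$ depending only on $p$. Taking $E=\partial\mathcal X$ in (5) proves the second statement.

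For the first statement, let $E_1$ and $E_2$ be the sets of points of $\mathcal X$ whose distance to $\partial\mathcal X$ is at most $r$ and at least $r$, respectively. Set $t=(\rho/r)^{\kappa(p-1,n)}(1-\Lambda_0)^M$.

For $s\ge\theta r/16$, enlarging the balls of an $s$-cover of $\partial\mathcal X$ by the factor $1+16/\theta$ gives a cover of $E_1$. Thus $D(E_1,s)\le C_pD(\partial\mathcal X,s)$ at these scales. Theorem 2 applies to $E_1$ with $d=p-1$ and with $R$ independent of $r$. It gives
$$\mathbb P(f(E_1)\not\subseteq\hat{\mathcal Y}^M_\epsilon)\le Ct.$$

For $x\in E_2$, we have $B(x,r)\subseteq\mathcal X$. Moreover, $p_0\lambda(B(x,r))\ge2\Lambda_0$, because the intersection defining $\Lambda_0$ lies in a half-ball. Theorem 2 with $d=p$ gives
$$\mathbb P(f(E_2)\not\subseteq\hat{\mathcal Y}^M_\epsilon)\le C(\rho/r)^{\kappa(p,n)}(1-2\Lambda_0)^M.$$
By (2), $\kappa(p,n)\le\kappa(2p-2,2n-1)=2\kappa(p-1,n)$, so the last bound is at most $Ct^2$.

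The total failure probability is at most $\min\{1,Ct+Ct^2\}\le\max\{1,2C\}\,t$. ∎

### A.5 Proof of Theorem 3

After translating and rescaling, we may assume that $L=1$, $\epsilon=r$ and $B(0,1)\subseteq\mathcal X$, with equality if $\mathcal X$ is a ball. Apply Lemma 2 with $d=p-1$ and $r\le1/2$. Let $\pi:\mathbb R^p\to\mathbb R^d$ delete the last coordinate. Every line that meets $\mathcal X$ also meets $\partial\mathcal X$, so there are points $a_i\in\partial\mathcal X$ with $\pi(a_i)=\xi_i$.

Fix $r'\in(r,2r)$. For $\chi\in\{0,1\}^N$, define
$$f_\chi(x)=G(\pi(x))+\sum_{i=1}^N\chi_i\,(r'-\|x-a_i\|)_+\,u_i.$$

*The maps belong to $\mathcal F_1$.* The balls $B(a_i,r')$ are disjoint, and $G\circ\pi$ is constant on each of them. Hence $f_\chi$ is $1$-Lipschitz on each ball and on the complement of their interiors. Cutting a segment at the spheres shows that it is $1$-Lipschitz on $\mathbb R^p$.

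Now let $x\in\mathcal X$. If $\pi(x)$ lies in no ball $B(\xi_i,2r)$, then $f_\chi$ is constant on the line $\pi^{-1}(\pi(x))$, which meets $\partial\mathcal X$. If $\pi(x)\in B(\xi_i,2r)$, then $f_\chi(x)$ equals the value of $f_\chi$ at any point at distance $\min(\|x-a_i\|,r')$ from $a_i$. The boundary contains such a point, since it is connected, contains $a_i$, and has diameter at least $2$. Therefore $f_\chi(\mathcal X)=f_\chi(\partial\mathcal X)$, and $f_\chi\in\mathcal F_1$.

*A valid estimate determines $\chi$.* If $\chi_i=1$, then $\mathcal Y$ contains $v_i+r'u_i$. If $\chi_i=0$, then $u_i\cdot f_\chi\le u_i\cdot v_i$ everywhere. On $B(a_j,r')$ with $j\ne i$, this follows from $u_i\cdot v_j+r'\le u_i\cdot v_i$. Elsewhere, it follows from the range of $G$. Thus, whenever $\hat S$ is $\epsilon$-valid,
$$\chi_i=1\iff\max_{y\in\hat S}u_i\cdot(y-v_i)>r.$$

*Unsampled balls hide their bits.* Draw $\chi$ uniformly, independently of the inputs. Let $K_i$ be the number of samples in $\mathring B(a_i,r')$, and let $J$ be the number of indices with $K_i=0$. Given the data and the estimator's own randomness, these $J$ bits are independent and uniform. The probability of validity is therefore at most $\mathbb E[2^{-J}]$.

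Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\prod_ih_i(K_i)\le\prod_i\mathbb Eh_i(K_i)$ for nonnegative nondecreasing functions $h_i$. Take $h_i(k)=1-\frac12\mathbf 1_{k=0}$ and set $p_i=\mathbb P_{\mathcal X}(\mathring B(a_i,r'))$. Then
$$\mathbb E[2^{-J}]\le\prod_i\Big(1-\tfrac12(1-p_i)^M\Big)\le\exp\Big(-\tfrac12\sum_i(1-p_i)^M\Big).$$
The worst case over $\mathcal F_1$ is at least the average over $\chi$. Letting $r'\downarrow r$ gives
$$\sup_{f\in\mathcal F_1}\mathbb P(\hat S\text{ is not $\epsilon$-valid})\ge1-\exp\Big(-\tfrac12\sum_{i=1}^N\big(1-\mathbb P_{\mathcal X}(B(a_i,r))\big)^M\Big). \tag{13}$$
Since $N\ge cr^{-\kappa}$, this proves the first claim.

If $\mathcal X$ is a ball, we may rotate the construction. Then (13) holds with $Oa_i$ in place of $a_i$ for every rotation $O$. For a uniformly random rotation, each $Oa_i$ is uniform on $\partial\mathcal X$. By Jensen's inequality, the sum in (13) has mean at least $N(1-\bar\Lambda)^M$, where $\bar\Lambda$ is now the average. Some rotation achieves at least this mean. ∎

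### A.6 Proof of Corollary 2

Let $\sigma$ be the uniform distribution on $\partial\mathcal X$, and let $\ell=\omega_dr^d/|\partial\mathcal X|$. Within distance $r$ of any of its points, $\partial\mathcal X$ is a graph of slope $O(r)$ over the tangent space. Hence $\sigma(B(x,r))=\ell(1+O(r^2))$, uniformly in $x\in\partial\mathcal X$.

By (5) and Proposition 1, the failure probability of $\epsilon$-RandUP is at most $Cr^{-\kappa}\exp(-M\ell(1-O(r^2)))$. It is at most $\delta$ once
$$M\ell\ge(1+O(r^2))\big(\kappa\log(1/r)+\log(1/\delta)+\log C\big).$$

Conversely, suppose that some estimator has worst-case failure probability at most $\delta\le1/2$. Theorem 3 gives
$$cr^{-\kappa}(1-\bar\Lambda)^M\le-\log(1-\delta)\le2\delta.$$
Since $\bar\Lambda\le\ell(1+O(r^2))$, we have $-\log(1-\bar\Lambda)\le\ell(1+O(r))$. Therefore
$$M\ell\ge(1-O(r))\big(\kappa\log(1/r)+\log(1/\delta)-\log(2/c)\big).$$
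In the stated range of $\delta$, the sums of logarithms in both bounds are $O(1/r)$. The factors $1+O(r)$ thus change them by $O(1)$, which proves (6).

Finally, let $\mathcal X$ be a ball, rescaled to $B(0,1)$, and let $\mathbb P_{\mathcal X}$ be arbitrary. By Fubini's theorem, the average in Theorem 3 equals $\int\sigma(B(z,r))\,\mathrm d\mathbb P_{\mathcal X}(z)$. A unit vector within distance $r<1$ of $z$ makes an angle of at most $\arcsin r$ with $z$. Hence $\sigma(B(z,r))\le\ell(1+O(r^2))$ for every $z$, and the same lower bound applies. ∎
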